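# Inferring Symmetric Node Functions of Graph Dynamical Systems Using a Few Monotone Query Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

The symmetric local functions of a networked dynamical system can be inferred from any set of queries that shows each node every possible number of active inputs. Adiga et al. (2022) proved that finding such a set in the form of one monotone sequence is equivalent to distance-two coloring. This may require about $\Delta^2$ queries on a network of maximum degree $\Delta$, although unrestricted query sets of nearly linear size exist. We ask how many queries are needed when $k$ monotone sequences are allowed, and show that the exponent is exactly $1+1/k$. On every network, $O(k\Delta^{1+1/k})$ queries suffice and can be generated efficiently. For every fixed $k$, there are networks that require $\Omega(\Delta(\Delta/\log\Delta)^{1/k})$ queries, however the sequences are coordinated. For $k\ge2$, we match this lower bound to within a constant factor on networks whose neighborhoods have small overlaps. These include sparse random graphs and all graphs without 4-cycles. With logarithmically many sequences, our algorithm generates $O(\Delta\log\Delta)$ queries, which answers an algorithmic question of Adiga et al.

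**Keywords:** Graph dynamical systems, symmetric functions, monotone query sequences, distance-two coloring, lower and upper bounds

## 1. Introduction

### 1.1 Inferring local functions by queries

In a graph dynamical system, each node is an agent whose next state depends on the current states in its closed neighborhood. In many models of social contagion, the dependence is only on the number of agents in state 1. Such local functions are called **symmetric**, and threshold functions are the best known examples.

Adiga et al. (2022) studied how to infer these functions when the network is known. A query specifies the state of every node, and the system responds with the next state of every node. A query set is **complete** if it presents each node with every possible number of ones. If the maximum degree is $\Delta$, then at least $\Delta+2$ queries are needed. Their Theorem 13 shows that $O(\Delta(\log\Delta)^{2.5})$ queries always suffice.

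### 1.2 Monotone query sequences and their significance

The main batch algorithm of Adiga et al. produces a **monotone** sequence of queries, in which a node that has been set to 1 stays at 1. Such a sequence models a single campaign in which agents are recruited in stages and never released. Their Theorems 10 and 11 show that the shortest complete monotone sequence for a graph $G$ has exactly $\chi(G^2)+1$ queries, where $G^2$ is the square of $G$. This number can be of order $\Delta^2$.

These results lead to the following question. *How many queries are needed if the experimenter may run two campaigns, or $k$ of them?*

Here $k$ limits how often the experiment is restarted. It also limits the burden on the agents: if the sequences are run alternately upwards and downwards, no agent changes state more than $k$ times. For $k\ge2$, the problem is no longer a coloring problem. Each sequence may jump over many input values at a node, as long as no value is jumped over by all the sequences.

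### 1.3 Summary of Results

Let $\sigma_k(G)$ denote the minimum size of a complete query set for $G$ that is a union of at most $k$ monotone sequences.

**(a) A lower bound for any fixed number of sequences.** For every fixed $k$, there are graphs of maximum degree at most $\Delta$ and arbitrarily large girth with $\sigma_k(G)=\Omega(\Delta(\Delta/\log\Delta)^{1/k})$. On a random graph, a smaller query set fails at a constant fraction of the nodes (Theorem 3 and Corollary 6). This is the main result.

**(b) An efficient algorithm with the optimal exponent.** For every graph, $k$ monotone sequences with $O(k\Delta^{1+1/k})$ queries in total can be generated in expected polynomial time (Theorem 10). Thus exactly $\lceil1/\epsilon\rceil$ sequences are needed to guarantee $O(\Delta^{1+\epsilon})$ queries. Taking $k$ near $\log\Delta$ gives $O(\Delta\log\Delta)$ queries (Corollary 11). Adiga et al. asked whether their larger bound could be attained efficiently.

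**(c) Tight bounds for networks with small overlaps.** For fixed $k\ge2$, if any two closed neighborhoods share at most $\Delta^{1/(4k)}$ nodes, then $\sigma_k(G)=O(\Delta(\Delta/\log\Delta)^{1/k})$ (Theorem 14). This determines the order of $\sigma_k$ for sparse random graphs, and its worst-case order for graphs without 4-cycles (Corollary 15). For the latter class, a second sequence reduces the worst case from $\Theta(\Delta^2)$ to $\Theta(\Delta^{3/2}/\sqrt{\log\Delta})$.

For arbitrary graphs and fixed $k\ge 2$, our bounds differ by a factor of order $(\log\Delta)^{1/k}$. We do not close this gap.

### 1.4 Related Work

The query model was introduced by Adiga et al. (2018) and developed in Adiga et al. (2022). The latter contains the best published bounds on complete query sets that we know of. Later papers, such as Qiu et al. (2024) and Chistikov et al. (2026), consider the different problem of learning an unknown network from observations. We know of no earlier study of $\sigma_k$ for $k\ge2$.

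The case $k=1$ is well studied in graph theory. Alon and Mohar (2002) showed that the largest value of $\chi(G^2)$ among graphs of maximum degree $\Delta$ and girth $g$ is $(1+o(1))\Delta^2$ for $g\le6$, and $\Theta(\Delta^2/\log\Delta)$ for $g\ge7$. Squares of sparse random graphs were studied by Atkinson and Frieze (2004) and Frieze and Raut (2023), among others. For $k=1$, our Corollary 6 is the lower bound of Alon and Mohar. In that case, each step of the sequence must add an independent set of $G^2$. There is no such constraint for $k\ge2$, so a different argument is needed.

Our upper bounds divide the nodes into blocks and activate one block at a time. This idea comes from Adiga et al. (2022), who built on Füredi and Kahn (1986). Like Alon and Mohar, we save a logarithmic factor through the coloring theorem of Alon et al. (1999). We also use results of Moser and Tardos (2010) and Gavinsky et al. (2015).

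### 1.5 Organization

Section 2 defines the model. Section 3 proves the lower bound, and Section 4 presents the two constructions. Section 5 discusses open problems.

## 2. Synchronous Dynamical Systems and Query Sets of Bounded Width

### 2.1 Formal Definitions

A **synchronous dynamical system** (SyDS) consists of an undirected graph $G(V,E)$ with $n$ nodes and a Boolean local function $f_v$ for each node $v$. The inputs of $f_v$ are the states of the nodes in the closed neighborhood $N[v]$, and all nodes are updated at once. We assume that every local function is symmetric.

Throughout, $\Delta\ge2$ is an upper bound on the node degrees and $D=\Delta+1$. The **overlap** of $G$ is the maximum of $|N[u]\cap N[v]|$ over distinct nodes $u$ and $v$. Logarithms are natural, and $[t]=\{1,\dots,t\}$. A subscript $k$ in asymptotic notation means that the constants may depend on $k$.

### 2.2 Query Model

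We identify a query $q$ with the set of nodes that it puts in state 1. Its **score** at $v$ is $|q\cap N[v]|$.

**Definition 1** *A query set **covers** a node $v$ if each of $0,1,\dots,|N[v]|$ is the score at $v$ of one of its queries. It is **complete** if it covers every node.*

The responses to a complete query set determine all the local functions. Completeness is also necessary for a batch of queries, even for threshold functions: if score $j$ is missing at $v$, then thresholds $j$ and $j+1$ at $v$ give the same responses.

**Definition 2** *A query sequence is **monotone** if each query is contained in the next. The **width** of a query set is the least number of monotone sequences whose union is that set. We let $\sigma_k(G)$ be the minimum size of a complete query set for $G$ of width at most $k$.*

## 3. Lower Bounds for Query Sets of Bounded Width

Let $G(n,p)$ denote the random graph on $n$ nodes in which each edge is present independently with probability $p$.

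**Theorem 3** *For every $k\ge1$, there are constants $c,d_0>0$ such that the following holds whenever $d_0\le d\le\sqrt n$. With probability at least $1-e^{-cn}$, every query set for $G(n,d/n)$ of width at most $k$ and size at most $c\,d(d/\log d)^{1/k}$ leaves at least $cn$ nodes uncovered.*

**Overview:** A sequence with $m$ equal steps jumps over a typical score at a node with probability about $d/m$. If the $k$ sequences behaved independently, a node would miss about $d(d/m)^k$ scores. The difficulty is that the sequences may be correlated in any way. If we add a neighbor to force a jump in one sequence, we also shift the scores in the others. We handle this by adding a bounded group of neighbors that causes a jump in every sequence and shifts all the sequences equally.

### 3.1 Scores Skipped by All the Sequences

Let $X$ be a finite set and let $\lambda>0$. The **mass** of $S\subseteq X$ is $\mu(S)=\lambda|S|$. A **Poisson sample** is a multiset $\xi$ in which the elements of $X$ have independent Poisson multiplicities with mean $\lambda$. We write $\xi(S)$ for the number of its points in $S$.

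A **system** consists of $k$ sequences $q^i_0\subset q^i_1\subset\dots\subset q^i_{\ell_i}$ of subsets of $X$, one for each $i\in[k]$. The sets $q^i_t\setminus q^i_{t-1}$ are its **layers**. Sequence $i$ **skips** an integer $h$ on $\xi$ if $\xi(q^i_{t-1})<h<\xi(q^i_t)$ for some $t$.

**Definition 4** *Let $L$ be a positive integer and let $L^{-1/k}\le\eta\le1/(100k)$. A layer is **regular** if its mass is exactly $\eta$. A system is **$(L,\eta)$-admissible** if the following hold.*

*(a) All the first sets $q_0^i$ have the same mass $\mu_0$, and $\mu_0+4L\le L^2/(100k)$.*

*(b) Each last set has mass between $\mu_0+3L$ and $\mu_0+4L$.*

*(c) In each sequence, the irregular layers have total mass at most $L/(100k)$.*

**Lemma 5** *For every $k\ge1$, there is a constant $\beta>0$ with the following property. For every admissible system, with probability at least $\beta$, some integer is skipped by all $k$ sequences on a Poisson sample.*

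**Proof:** Let $\mathbf t=(t_1,\dots,t_k)$ select one layer from each sequence. Every element of $X$ then has a **type** $\omega\in\{-,0,+\}^k$, where $\omega_i$ is $-$ if the element lies in $q^i_{t_i-1}$, is $0$ if it lies in the selected layer of sequence $i$, and is $+$ otherwise. Let $\mu_\omega$ be the mass of the elements of type $\omega$; this depends on $\mathbf t$.

The **profile** of a multiset at $\mathbf t$ is the vector that counts its points of each type. A Poisson sample $\xi$ has profile $A$ at $\mathbf t$ with probability

$$P_{\mathbf t}(A)=\prod_\omega e^{-\mu_\omega}\frac{\mu_\omega^{A_\omega}}{A_\omega!}. \tag{1}$$

We set $P_{\mathbf t}(A)=0$ if $A$ has a negative entry, and write $|A|$ for the sum of the entries.

Call a nonnegative integer vector $A$ **aligned at level $j$** if

$$\sum_{\omega:\,\omega_i=-}A_\omega=j-1\quad\text{and}\quad\sum_{\omega:\,\omega_i=0}A_\omega=1\qquad\text{for every }i\in[k].$$

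By the lemma of Dickson (1913), every set of nonnegative integer vectors of a fixed dimension has finitely many minimal elements in the coordinatewise order. Apply this to the set of all aligned vectors, of all levels. That set depends only on $k$. Hence there is an integer $r=r(k)$ such that there are at most $r$ minimal aligned vectors, and each has entry sum at most $r$.

For each aligned $A$, fix a minimal aligned vector $B=B(A)\le A$. Suppose that $A$ has level $j$ and $B$ has level $j'$, so that $1\le j'\le r$. We will use two facts.

* If the profile at $\mathbf t$ is $A+B$, then each selected layer holds two points and is preceded by $j+j'-2$ points. So all the sequences skip $j+j'-1$.
* If the profile at $\mathbf t$ is $A-B$, then each selected layer holds no points and is preceded by $j-j'$ points.

Let $J$ be the set of the $L$ integers in $(\mu_0+L,\mu_0+2L]$. A **crossing** is a pair $(\mathbf t,A)$ such that all the selected layers are regular, $A$ is aligned at a level in $J$, and $P_{\mathbf t}(A)>0$. It **occurs** if $\xi$ has profile $A$ at $\mathbf t$. At most one crossing of each level $j$ occurs, since $t_i$ must be the first index with $\xi(q^i_{t_i})\ge j$.

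**Claim 1:** The probabilities of all the crossings sum to at least $0.9L$ and at most $L$.

**Proof of Claim 1:** The upper bound follows from the last remark. By Chebyshev's inequality and conditions (a) and (b), with probability at least $0.98$, every first set holds at most $\mu_0+L$ points and every last set holds at least $\mu_0+2L$ points. In that case, a crossing of level $j\in J$ occurs unless some sequence reaches the count $j$ in an irregular layer or in a layer holding two or more points.

In each sequence, the number of levels lost in this way is at most the number of points in such layers. There are at most $4L/\eta$ regular layers, and each contributes $\eta(1-e^{-\eta})\le\eta^2$ in expectation. Over all the sequences, the expected loss is at most $k(L/(100k)+4L\eta)\le0.05L$. □

Let $C=10\cdot2^k$. Call a crossing **crowded** if $A_\omega>C\mu_\omega$ for some $\omega\in\{-,+\}^k$.

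**Claim 2:** The probabilities of the crowded crossings sum to at most $0.1L$.

**Proof of Claim 2:** Fix $j\in J$ and $\omega\in\{-,+\}^k$, and let $\mathbf 1_\omega$ be the unit vector of type $\omega$. If $A_\omega>C\mu_\omega$, then (1) gives $P_{\mathbf t}(A)\le P_{\mathbf t}(A-\mathbf 1_\omega)/C$.

As $(\mathbf t,A)$ ranges over the crossings of level $j$, the events "$\xi$ has profile $A-\mathbf 1_\omega$ at $\mathbf t$" are disjoint. Indeed, $t_i$ must be the first index at which sequence $i$ reaches $j-1$ points if $\omega_i=-$, and $j$ points if $\omega_i=+$. So each pair $(j,\omega)$ contributes at most $1/C$, and there are $2^kL$ pairs. □

Let $\theta=1/(10\cdot4^r\,r(r+1)\,k!)$. Call a crossing **rigid** if $P_{\mathbf t}(A+B)<\theta\eta^kP_{\mathbf t}(A)$.

**Claim 3:** The probabilities of the rigid crossings sum to at most $0.1L$.

**Proof of Claim 3:** Since $B\le A$, Equation (1) gives

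$$\frac{P_{\mathbf t}(A+B)\,P_{\mathbf t}(A-B)}{P_{\mathbf t}(A)^2}
=\prod_\omega\prod_{y=1}^{B_\omega}\frac{A_\omega-B_\omega+y}{A_\omega+y}
\ge\prod_\omega\binom{2B_\omega}{B_\omega}^{-1}\ge4^{-r}.$$

Therefore every rigid crossing satisfies

$$P_{\mathbf t}(A)\le4^r\theta\eta^k\,P_{\mathbf t}(A-B). \tag{2}$$

Let $n_i(h)$ be the number of regular layers of sequence $i$ that hold no points and are preceded by exactly $h$ points. Expose sequence $i$ layer by layer until its count first equals $h$. For an integer $y\ge1$, the event $n_i(h)\ge y$ requires the next $y$ regular layers to hold no points. Hence $\Pr(n_i(h)\ge y)\le e^{-\eta y}$, and so $\mathbb E[n_i(h)^k]\le k!\,\eta^{-k}$. By Hölder's inequality,

$$\mathbb E\prod_{i=1}^k n_i(h)\le k!\,\eta^{-k}.$$

For a given $\xi$, count the crossings for which the profile of $\xi$ at $\mathbf t$ is $A-B$. The number $h=j-j'$ ranges over a fixed set of at most $L+r$ integers. Given $h$, there are at most $\prod_i n_i(h)$ choices of $\mathbf t$. Given $\mathbf t$, the vector $A$ is determined by $B$, for which there are at most $r$ choices. Taking expectations gives

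$$\sum_{(\mathbf t,A)}P_{\mathbf t}(A-B)\le r(L+r)\,k!\,\eta^{-k}\le r(r+1)\,k!\,L\eta^{-k}.$$

Together with (2), this proves the claim. □

Call a crossing **good** if it is neither crowded nor rigid. Give it the weight

$$W(\mathbf t,A)=\frac{P_{\mathbf t}(A)}{P_{\mathbf t}(A+B)}\le\frac{\eta^{-k}}{\theta}\le\frac L\theta,$$

and define

$$F(\xi)=\frac1L\sum_{(\mathbf t,A)\text{ good}}W(\mathbf t,A)\,\mathbb 1[\xi\text{ has profile }A+B\text{ at }\mathbf t].$$

If $F(\xi)>0$, then all the sequences skip a common integer. Claims 1–3 give $\mathbb E F\ge0.7$. It remains to show that this expectation does not come from a few rare samples.

**Claim 4:** $\mathbb E[F^2]\le kr^2/\theta+(r+1)^{2^k}(2C)^r$.

**Proof of Claim 4:** Let $F^*(\xi)$ be the maximum of $F(\xi+\zeta)$ over all multisets $\zeta$ with at most $r$ points.

Given its profile at $\mathbf t$, a Poisson sample consists of the prescribed numbers of independent uniform points of each type. So a sample conditioned on profile $A+B$ can be generated by adding $|B|\le r$ points to a sample conditioned on profile $A$. It follows that

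$$\begin{aligned}
\mathbb E[F^2]&=\frac1L\sum_{(\mathbf t,A)\text{ good}}P_{\mathbf t}(A)\,\mathbb E[F\mid\text{profile }A+B\text{ at }\mathbf t]\\
&\le\frac1L\sum_{(\mathbf t,A)\text{ good}}P_{\mathbf t}(A)\,\mathbb E[F^*\mid\text{profile }A\text{ at }\mathbf t]\;\le\;\mathbb E F^*.
\end{aligned}$$

The last step holds because at most $L$ crossings occur at once.

Now fix $\xi$ and $\zeta$. The good crossings that contribute to $F(\xi+\zeta)$ fall into two cases.

Case 1: A selected layer contains a point of $\zeta$. At most $kr$ layers of the system meet $\zeta$. A selected layer holds exactly two points of $\xi+\zeta$, so it determines the skipped integer. That integer determines $\mathbf t$, and hence $A+B$, which leaves at most $r$ choices of $A$. These crossings therefore contribute at most $kr^2/\theta$.

Case 2: No selected layer contains a point of $\zeta$. Then the profile of $\zeta$ at $\mathbf t$ belongs to the set $\mathcal Z$ of nonnegative integer vectors $Z$ that are supported on $\{-,+\}^k$ and have $|Z|\le r$. The profile of $\xi$ is $A+B-Z$.

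Combining the cases gives a bound that does not depend on $\zeta$:

$$F^*(\xi)\le\frac{kr^2}{\theta}+\frac1L\sum_{(\mathbf t,A)\text{ good}}\ \sum_{Z\in\mathcal Z}W(\mathbf t,A)\,\mathbb 1[\xi\text{ has profile }A+B-Z\text{ at }\mathbf t].$$

A good crossing has $A_\omega+B_\omega\le2C\mu_\omega$ for all $\omega\in\{-,+\}^k$. By (1), we get $P_{\mathbf t}(A+B-Z)\le(2C)^rP_{\mathbf t}(A+B)$. So each term of the double sum has expectation at most $(2C)^rP_{\mathbf t}(A)$. The claim follows from Claim 1 and the bound $|\mathcal Z|\le(r+1)^{2^k}$. □

By the Cauchy–Schwarz inequality, $\Pr(F>0)\ge(\mathbb EF)^2/\mathbb E[F^2]$. This is at least a positive constant that depends only on $k$. ■

### 3.2 Random Graphs and Graphs of Large Girth

A query set may be chosen after the graph is known, and there are too many query sets for a direct union bound. We therefore keep only a short section of each sequence.

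**Proof of Theorem 3:** Take $\beta\le1$ from Lemma 5. Choose $\epsilon\in(0,1)$ so small that

$$k\big(2\epsilon\log(e/\epsilon)+16\epsilon\big)\le\beta/64, \tag{3}$$

and let $c=\epsilon^2/(6400k)$. We take $d_0$ large in terms of $k$ and $\epsilon$. Put

$$\lambda=-\log(1-d/n),\quad L=\left\lceil\frac{\epsilon d}{\log d}\right\rceil,\quad w=\left\lceil\frac{3L}{\lambda}\right\rceil,\quad s=\left\lceil\frac{L^{-1/k}}{\lambda}\right\rceil,\quad\eta=s\lambda.$$

Since $d/n\le\lambda\le2d/n\le2/d\le 1/L$, we have

$$L^{-1/k}\le\eta\le2L^{-1/k}\le\frac1{100k},\qquad3L\le\lambda w\le4L,\qquad w\le\frac{8\epsilon n}{\log d}.$$

Let $\mathcal F$ be the family of $(L,\eta)$-admissible systems on $V$ in which every sequence has at most $d^2$ layers, exactly $w$ nodes in its layers, and at most $\epsilon n$ nodes in its last set. This family does not depend on the graph. A sequence is specified by its first set, its last set and the layer numbers of $w$ nodes. Hence, by (3),

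$$|\mathcal F|\le\big((e/\epsilon)^{2\epsilon n}\,d^{2w}\big)^k\le e^{\beta n/64}.$$

Say that a system **fails** at $v$ if all its sequences skip a common integer on $N[v]$.

*Step 1: Every system in $\mathcal F$ fails at many nodes.* Fix a system in $\mathcal F$ and let $X$ be the union of its last sets. Then $|X|\le k\epsilon n\le n/2$. The sets $N[v]\cap X$ for $v\notin X$ are independent, and each is distributed as the support of a Poisson sample on $X$. Such a sample has a repeated point with probability at most $|X|\lambda^2/2\le2k\epsilon\le\beta/2$.

By Lemma 5, the system fails at each $v\notin X$ independently with probability at least $\beta/2$. By the Chernoff bound, it fails at fewer than $\beta n/8$ nodes with probability at most $e^{-\beta n/32}$. So with probability at least $1-e^{-\beta n/64}$, every system in $\mathcal F$ fails at $\beta n/8$ or more nodes.

*Step 2: Every small query set yields a system in $\mathcal F$.* Let $Q$ be a union of $k$ monotone sequences with $|Q|\le c\,d(d/\log d)^{1/k}$. For each sequence, order $V$ so that its queries are initial segments.

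There are $\lfloor\epsilon n/w\rfloor\ge(\log d)/16$ disjoint intervals $[y,y+w)$ in which $y$ is a nonnegative multiple of $w$ and $y+w\le\epsilon n$. For one of them, the number of queries of $Q$ with size in the interval is at most

$$16c\left(\frac d{\log d}\right)^{1+1/k}\le16c\left(\frac L\epsilon\right)^{1+1/k}\le\frac{32cL}{\epsilon^2\eta}=\frac L{200k\eta}.$$

From each sequence, keep the queries with size in this interval, and add the initial segments of sizes $y$ and $y+w$. The resulting sequence has at most $L/(100k\eta)$ layers. Subdivide each layer into consecutive layers of $s$ nodes and at most one smaller layer.

Now the irregular layers of each sequence have total mass at most $L/(100k)$, and there are at most $5L/\eta\le5L^2\le d^2$ layers. Also, $\mu_0+4L=\lambda y+4L\le4d\le L^2/(100k)$. So the resulting system belongs to $\mathcal F$.

Suppose that this system fails at $v$ by skipping $h$. In each sequence, two consecutive sets have scores below and above $h$, and so $0<h<|N[v]|$. Every query of the corresponding original sequence is contained in the smaller set or contains the larger one. Hence no query of $Q$ has score $h$ at $v$. Since $c\le\beta/64$, the theorem follows from Step 1. ■

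The standard deletion argument now gives examples of bounded degree and large girth.

**Corollary 6** *Fix $k\ge1$. For all sufficiently large $\Delta$ and every $g$, there is a graph $G$ of maximum degree at most $\Delta$ and girth at least $g$ with $\sigma_k(G)=\Omega_k(\Delta(\Delta/\log\Delta)^{1/k})$.*

**Proof:** Let $d=\Delta/2$. From $G(n,d/n)$, delete all the edges at nodes of degree greater than $\Delta$, and one edge from each cycle of length less than $g$. By the Chernoff bound and a count of short cycles, the expected number of deleted edges is at most $nde^{-d/3}+d^g$. This is less than $cn/8$ when $d$ is large in terms of $k$, and $n$ is large in terms of $d$ and $g$.

So with positive probability, the conclusion of Theorem 3 holds and at most $cn/4$ edges are deleted. The deletions change at most $cn/2$ closed neighborhoods. Every query set considered in Theorem 3 therefore still leaves a node uncovered. ■

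## 4. Generating Query Sets of Bounded Width

We first describe how to obtain monotone sequences from node labels. We then give an algorithm for all graphs, followed by a sharper bound for graphs with small overlap.

### 4.1 Obtaining Monotone Sequences from Labelings

A **labeling** $x$ maps $V$ to a finite linearly ordered set. Its query sequence consists of the empty set and the sets $\{u:x(u)\le a\}$, one for each label $a$. Pairs used as labels are ordered lexicographically. For $S\subseteq V$ and $1\le j<|S|$, we say that $x$ is **tied at rank $j$ on $S$** if the $j$th and $(j+1)$th smallest labels in $S$, counted with multiplicity, are equal.

**Observation 7** *The query sequences of labelings $x_1,\dots,x_k$ together form a complete query set unless there are a node $v$ and a rank $j$ such that all $k$ labelings are tied at rank $j$ on $N[v]$.* ■

**Lemma 8** *Suppose that $f$ nodes of a set $S$ have fixed distinct labels in $[t]$, and the other nodes have independent uniform labels in $[t]$. For each $j$, the probability of a tie at rank $j$ on $S$ is at most $(2f+1)|S|/t$.*

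**Proof:** First let $f=0$. Generate the labels as $\lceil tU_u\rceil$, with the $U_u$ independent and uniform in $(0,1]$. A tie at rank $j$ requires the $j$th and $(j+1)$th smallest of the $U_u$ to differ by at most $1/t$. This gap has the same distribution as $\min_u U_u$, so the probability is at most $|S|/t$.

In general, some free node receives one of the fixed labels with probability at most $f|S|/t$. If this does not happen, a tie at rank $j$ is a tie among the free nodes at one of the ranks $j-f,\dots,j$. These have total probability at most $(f+1)|S|/t$. ■

### 4.2 An Efficient Algorithm for General Graphs

We use the following algorithmic form of the Lovász Local Lemma (Moser and Tardos, 2010, Theorem 1.2).

**Lemma 9** *Consider finitely many events determined by independent random variables. Write $\mathcal A\sim\mathcal B$ if $\mathcal A$ and $\mathcal B$ are distinct events that share a variable. Suppose that there are numbers $z_{\mathcal A}\in(0,1)$ with $\Pr(\mathcal A)\le z_{\mathcal A}\prod_{\mathcal B\sim\mathcal A}(1-z_{\mathcal B})$ for every $\mathcal A$. Starting from a random assignment, repeatedly choose any event that holds and resample its variables. The expected number of resamplings before no event holds is at most $\sum_{\mathcal A}z_{\mathcal A}/(1-z_{\mathcal A})$.*

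In particular, the events can all be avoided if each has probability at most $p$ and shares variables with at most $1/(ep)-1$ others.

In Algorithm 1, each node $u$ receives a block $b(u)$ and labels $x_1(u),\dots,x_k(u)$. A set $S$ is **bad** if all its nodes have the same block and $x_1,\dots,x_k$ are all tied on $S$ at a common rank.

---

**Algorithm 1:** Generating a complete query set of width $k$

**Input:** A graph $G(V,E)$ and an integer $k$ with $1\le k\le D$.

**Output:** $k$ monotone sequences whose union is complete.

1. Let $t=\lceil e^{13}kD^{1/k}\rceil$.
2. For each node $u$, choose $b(u)\in[\lceil D/k\rceil]$ and $x_1(u),\dots,x_k(u)\in[t]$ independently and uniformly.
3. While the intersection of some block with some closed neighborhood is bad, repeat the choices of Step 2 for the nodes in that intersection.
4. Output the query sequences of the labelings $u\mapsto(b(u),x_i(u))$, for $i\in[k]$.

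---

**Theorem 10** *For every graph and every $k$ with $1\le k\le D$, Algorithm 1 runs in expected polynomial time and produces a complete query set of width at most $k$ and size $O(k\Delta^{1+1/k})$. The implied constant is absolute.*

**Proof:** The output has at most $k\lceil D/k\rceil t+1\le2Dt+1$ queries. Suppose that all the output labelings are tied at rank $j$ on $N[v]$. They order the blocks in the same way, so all these ties lie in the same block and at the same rank within it. The intersection of this block with $N[v]$ is then bad, contrary to the stopping rule. By Observation 7, the output is complete.

To bound the running time, consider the event "$S$ is bad" for every set $S$ of size $s\ge2$ that is contained in a closed neighborhood. By Lemma 8, its probability is at most $(k/D)^{s-1}s(s/t)^k$. Let $z_S$ be $2^s$ times this bound.

A node $u$ lies in at most $D\cdot D^{s-1}/(s-1)!$ such sets of size $s$. We also have $s\le2^{s-1}$ and $s^k\le k^ke^{s-k}\le k^ke^{s-1}$. Therefore

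$$\sum_{S\ni u}z_S\le\frac{2D}{t^k}\sum_{s\ge2}\frac{(2k)^{s-1}s^{k+1}}{(s-1)!}\le2D\left(\frac kt\right)^ke^{4ek}\le2e^{-2k}\le\frac12.$$

Hence the product of $1-z_{S'}$ over all the sets $S'$ that meet $S$ is at least $2^{-s}$, and the hypothesis of Lemma 9 holds. Step 3 is an initial part of a run of the procedure in that lemma. Its expected number of iterations is at most $2\sum_Sz_S\le n$, and each iteration takes polynomial time. ■

**Corollary 11** *(a) For every graph, a complete query set of size $O(\Delta\log\Delta)$ can be generated in expected polynomial time.*

*(b) For fixed $\epsilon>0$, the least $k$ such that $\sigma_k(G)=O(\Delta^{1+\epsilon})$ for all graphs is $\lceil1/\epsilon\rceil$.*

**Proof:** For (a), take $k=\lceil\log D\rceil$ in Theorem 10. For (b), use Theorem 10 when $k\ge1/\epsilon$, and Corollary 6 when $k<1/\epsilon$. ■

### 4.3 A Tight Bound for Graphs with Small Overlap

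**Overview:** We choose $k-1$ sequences at random. The scores that they all miss define a subgraph of $G^2$, and a proper coloring of this subgraph provides the last sequence. The subgraph has sparse neighborhoods even when $G^2$ is a clique, and this saves a logarithmic factor in the number of colors.

We need two known results. The first is due to Alon et al. (1999).

**Lemma 12** *Suppose that a graph has maximum degree at most $d$ and that the neighbors of each node span at most $d^2/f$ edges, where $2\le f\le d^2$. Then its chromatic number is $O(d/\log f)$.*

**Lemma 13** *Let $Y$ be a finite sum of variables $Y_i$ with values in $\{0,\dots,\ell\}$. Suppose that these are functions of independent random variables, each of which influences at most $\rho$ of the $Y_i$. If $y\ge8\,\mathbb EY$, then $\Pr(Y\ge y)\le\exp(-y/(\rho\ell))$.*

Lemma 13 follows by applying Theorem 1.1 of Gavinsky et al. (2015) to the indicators $\mathbb 1[Y_i\ge a]$ for $a\in[\ell]$. That theorem gives the usual Chernoff exponent divided by $\rho\ell$, and the Chernoff exponent is at least $y\log(y/\mathbb EY)-y\ge y$.

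**Theorem 14** *Fix $k\ge2$. If $G$ has maximum degree at most $\Delta$ and overlap at most $\Delta^{1/(4k)}$, then $\sigma_k(G)=O_k(\Delta(\Delta/\log\Delta)^{1/k})$.*

**Proof:** We may assume that $D$ is large in terms of $k$. Put

$$\kappa=D^{1/(4k)},\quad\ell=\lceil\log D\rceil,\quad\eta=\left(\frac{\log D}{D}\right)^{1/k},\quad t=\left\lceil\frac D\eta\right\rceil,\quad d=\lceil16D(3\eta)^{k-1}\rceil.$$

Note that $d\ge D^{1/k}$ and $1/t\le\eta^2$. Each node $u$ chooses a block $b(u)\in[D]$ and labels $x_1(u),\dots,x_{k-1}(u)\in[t]$, all independently and uniformly.

For a node $w$ and a block $a$, let $K(w,a)=\{u\in N[w]:b(u)=a\}$. If $j_0$ nodes of $N[w]$ lie in earlier blocks, the **inner ranks** of $(w,a)$ are the integers $j$ with $j_0<j<j_0+|K(w,a)|$. Call $(w,a)$ **dangerous** if $x_1,\dots,x_{k-1}$ are all tied on $N[w]$ at a common inner rank of $(w,a)$. Let $H$ be the graph on $V$ obtained by making $K(w,a)$ a clique for every dangerous pair.

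Given a proper coloring $\varphi$ of $H$, define $x_k(u)=(b(u),\varphi(u))$. Suppose that $x_k$ is tied at rank $j$ on $N[w]$. Then $j$ is an inner rank of some $(w,a)$, and two nodes of $K(w,a)$ have the same color. So $(w,a)$ is not dangerous, and one of the other labelings is not tied at rank $j$. By Observation 7,

$$\sigma_k(G)\le(k-1)t+D\chi(H)+1. \tag{4}$$

To control $H$, we consider three kinds of undesirable events.

*(i) Large intersections.* Let $\mathcal A_w$ be the event that $|K(w,a)|>\ell$ for some $a$. Its probability is at most $D\binom D\ell D^{-\ell}\le D/\ell!$.

*(ii) Large degrees.* Fix $v$, and condition on its labels and its block $a$. For $w\in N[v]$, let $s_w=|K(w,a)|-1$. Let $Y_w=\min\{s_w,\ell\}$ if $(w,a)$ is dangerous, and $Y_w=0$ otherwise. Let $\mathcal B_v$ be the event that $\sum_wY_w\ge d$.

Given all the blocks, Lemma 8 with $f=1$ shows that $(w,a)$ is dangerous with probability at most $s_w(3\eta)^{k-1}$. The variable $s_w$ is binomial with mean at most 1, so $\mathbb E[s_w^2]\le2$. Hence $\mathbb E\sum_wY_w\le2D(3\eta)^{k-1}\le d/8$. The choices of a node $u\ne v$ influence $Y_w$ only if $w\in N[u]\cap N[v]$. Lemma 13 therefore gives $\Pr(\mathcal B_v)\le\exp(-d/(\kappa\ell))$.

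*(iii) Many common neighbors.* Let $u$ and $v$ be distinct nodes at distance at most two. When they have the same block $a$, a **link** is a triple $(w,z,w')$ with

$$w\in N[v]\setminus N[u],\qquad w'\in N[u]\setminus N[v],\qquad z\in K(w,a)\cap K(w',a).$$

These conditions imply $w\ne w'$ and $z\notin\{u,v\}$. The link is **live** if both $(w,a)$ and $(w',a)$ are dangerous. Let $\mathcal C_{uv}$ be the event that $b(u)=b(v)$, no event $\mathcal A_w$ with $w\in N[u]\cup N[v]$ holds, and at least $\kappa^3\ell^5$ links are live.

Condition on blocks that satisfy the first two requirements, and on the labels of $u$ and $v$. Each $w$ occurs in at most $\ell\kappa$ links, since there are at most $\ell$ choices of $z$ and then $w'\in N[z]\cap N[u]$. The same bound holds for each $w'$. So there are at most $D\ell\kappa$ links. A node other than $u$ and $v$ lies in $N[w]$ for at most $\kappa$ choices of $w$, and likewise for $w'$. Its labels therefore influence at most $2\ell\kappa^2$ links.

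Fix a link, and fix inner ranks $j$ of $(w,a)$ and $j'$ of $(w',a)$. Let $T=(N[w]\cap N[w'])\cup\{u\}$. Two nodes of $T$ have the same $x_1$-label with probability at most $\kappa^2/t\le\kappa^2\eta^2$.

Expose $x_1$ on $N[w]$. It is tied there at rank $j$ with probability at most $3\eta$. The nodes of $N[w']$ whose labels are now known are exactly those of $T$. If these labels are distinct, then by Lemma 8, $x_1$ is tied at rank $j'$ on $N[w']$ with conditional probability at most $(2\kappa+3)\eta\le5\kappa\eta$. Altogether, $x_1$ has both ties with probability at most $16\kappa^2\eta^2$.

Independently, $x_2,\dots,x_{k-1}$ are all tied at rank $j$ on $N[w]$ with probability at most $(3\eta)^{k-2}$. Since $D\eta^k\le\ell$, the expected number of live links is at most

$$D\ell\kappa\cdot\ell^2\cdot16\kappa^2\eta^2(3\eta)^{k-2}\le16\cdot3^{k-2}\kappa^3\ell^4\le\kappa^3\ell^5/8.$$

Lemma 13, applied to the indicators of the live links, gives $\Pr(\mathcal C_{uv})\le\exp(-\ell^4/2)$.

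Each of these events has probability $D^{-\omega(1)}$. Each depends only on nodes within distance two of its subscripts, so it shares variables with $D^{O(1)}$ others. By the Local Lemma, some outcome avoids them all. Fix such an outcome.

By (i) and (ii), the graph $H$ has maximum degree at most $d$. Let $u$ and $v$ be adjacent in $H$, with common block $a$. A common neighbor $z$ in $H$ either lies in $K(w,a)$ for some $w\in N[u]\cap N[v]$, or is the middle entry of a live link. So the number of common neighbors is at most

$$\kappa\ell+\kappa^3\ell^5\le d/D^{1/(5k)}.$$

Lemma 12 now applies with $f=D^{1/(5k)}$, and gives $\chi(H)=O_k(d/\log D)=O_k(1/\eta)$. By (4), we conclude that $\sigma_k(G)=O_k(D/\eta)$. ■

**Corollary 15** *Fix $k\ge2$.*

*(a) The largest value of $\sigma_k(G)$ among graphs of maximum degree at most $\Delta$ with no 4-cycle is $\Theta_k(\Delta(\Delta/\log\Delta)^{1/k})$. The same holds among graphs of girth at least $g$, for any $g\ge5$.*

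*(b) If $\log n\le d\le\sqrt n$, then $\sigma_k(G(n,d/n))=\Theta_k(d(d/\log d)^{1/k})$ with probability tending to 1 as $n\to\infty$.*

**Proof:** A graph with no 4-cycle has overlap at most 3. So (a) follows from Corollary 6 and Theorem 14.

The lower bound in (b) follows from Theorem 3. For the upper bound, the Chernoff bound shows that all the degrees are at most $8d$ with probability $1-o(1)$. Two given nodes have at least $y=\lceil4\log d\rceil$ common neighbors with probability at most $(d^2/n)^y/y!$. This is at most $n^{-y/2}$ if $d\le n^{1/4}$, and at most $1/\lceil\log n\rceil!$ otherwise. In both cases it is $o(n^{-2})$. So with probability $1-o(1)$, the overlap is at most $y+2$, and Theorem 14 applies with $\Delta=\lceil8d\rceil$. ■

The assumption $k\ge2$ is needed in (a). The incidence graph of a projective plane has no 4-cycle, and its $\Delta^2-\Delta+1$ points form a clique in its square. One monotone sequence therefore needs $\Theta(\Delta^2)$ queries on this graph, with no logarithmic saving.

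## 5. Directions for Future Work

We have shown that $k$ monotone sequences need $\Delta^{1+1/k-o(1)}$ queries in the worst case, for every fixed $k$. The most immediate open problem is whether Theorem 14 holds without the assumption on overlaps. This would determine the worst case over all graphs to within a constant factor.

Our lower bound gives no useful dependence on $k$, since its constants come from Dickson's lemma. Theorem 10 shows that width $O(\log\Delta/\log\log\Delta)$ is enough for $\Delta(\log\Delta)^{O(1)}$ queries. It would be interesting to know whether this width is necessary.

Finally, one may allow any query sequence in which each node changes state at most $k$ times. Our upper bounds apply to this larger class, and we do not know whether the lower bound does.
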